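# Alternating oblique projections for nonsymmetric coupled systems: convergence governed by one commutator

Claude

*Autonomous unpublished manuscript*

The alternating oblique projections (AOP) method is known to converge with factor $\sqrt{1-1/q^2}$ for saddle point systems whose leading block $A$ is symmetric positive definite, $q$ being the norm of an oblique projection. We assume only that the symmetric part of $A$ is positive definite, and define $q$ through the commutator of $A$ with the orthogonal projection $P$ onto the constraints. Modified AOP methods then converge with a factor no larger than the original one, however large the skew-symmetric part of $A$ is. Given $q$, and exact solves with a shift of $A$, the error is reduced by a factor $\varepsilon$ with $2\lceil q^2\ln(2/\varepsilon)\rceil$ products with $P$. In large dimension, every deterministic method that sees the constraints only through $P$ needs $2(q^2-1)\ln(1/\varepsilon)$ products in the worst case. Krylov methods for the Schur complement with the unmodified AOP preconditioner can need exponentially many steps in $q$.

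**Keywords:** saddle point systems, alternating projections, Uzawa, commutator, conjugate gradient method, lower bounds

**AMS subject classification:** 65F10, 65N22, 65Y20

## 1. Problem definition

Consider the coupled linear system

$$\begin{pmatrix} A & B^{\mathrm T}\\ B&0\end{pmatrix}\begin{pmatrix}x\\ \lambda\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},\tag{1}$$

under the following hypotheses:

H1. $B\in\mathbb R^{m\times n}$ has rank $m$, with $1\le m<n$.

H2. $A=H+N\in\mathbb R^{n\times n}$, with $H$ symmetric positive definite and $N$ skew-symmetric.

Let $K=\ker B$, let $P$ be the orthogonal projection onto $K$, and put $R=I-P$ and $V=\{y: P(f-Ay)=0\}$. We write $\langle y,z\rangle_H=\langle Hy,z\rangle$. The symbol $\|\cdot\|_H$ denotes the associated vector norm and the induced matrix norm.

**Proposition 1.1.** Under H1 and H2, system (1) is nonsingular and $K\cap V=\{x\}$.

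*Proof.* If $f=0$, then $\|x\|_H^2=\langle Ax,x\rangle=-\langle\lambda,Bx\rangle=0$. Thus $x=0$, and $\lambda=0$ by H1. The second claim holds because $K^\perp$ is the range of $B^{\mathrm T}$. □

### 1.1. Earlier work

For $N=0$, Hernández-Ramos [8] finds $x$ by alternating $P$ with the oblique projection onto $V$,

$$\widetilde Qy=A^{-1}Pf+Qy,\qquad Q=A^{-1}RA.$$

His convergence theorem [8, lemma 3.4] states that the errors $e_k=x-x_k$ satisfy

$$\|e_{k+1}\|_A\le\sqrt{1-1/\|Q\|_A^2}\;\|e_k\|_A.\tag{2}$$

He also gives a conjugate gradient version, CG-AOP, and leaves the nonsymmetric case open. The recent treatment of (1) by accelerated alternating projections in [9] still takes $A$ symmetric.

AOP is a preconditioned Uzawa method, and its preconditioner is Elman's BFBt [5]. For $N=0$, the abstract theory of substructuring [13] places the preconditioned spectrum in $[1,\|Q\|_A^2]$. This gives CG-AOP the factor $(\|Q\|_A-1)/(\|Q\|_A+1)$.

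For $N\neq0$, BFBt is exact on periodic problems with constant coefficients [5], and approximate commutation is the principle behind its later variants [6]. A recent eigenvalue analysis is in [7]. General convergence estimates for nonsymmetric systems, such as those of [1,3], depend on the size of $N$ relative to $H$. We know of no earlier estimate that covers every $A$ satisfying H2 and depends on a commutator alone.

### 1.2. Main result

Define

$$s=\big\|H^{-1/2}(AP-PA)H^{-1/2}\big\|_2,\qquad q=\sqrt{1+s^2},\qquad \rho=\frac sq=\sqrt{1-1/q^2}.\tag{3}$$

Let $s_0,q_0$ be the values of $s,q$ when $A$ is replaced by $H$. Lemma 2.1 shows that $q_0=\|R\|_H\le q$. It also shows that $q=\|Q\|_A$ when $N=0$, so that $\rho$ is then the factor in (2). Adding to $A$ a skew-symmetric matrix that commutes with $P$ changes none of these numbers.

**Theorem 1.2.** Assume H1 and H2, and let $0<\varepsilon<1$.

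1. Let $\omega\ge q\min\{q,2q_0\}$. Method M1 below uses two products with $P$ and one solve with $\omega H+N$ per step. For every $x_0$ it satisfies
$$\|e_k\|_H\le2\Big(\frac{\omega-1}{\omega+1}\Big)^{k/2}\|e_0\|_H\le 2\exp(-k/\omega)\,\|e_0\|_H.$$
2. Method M2 below needs no parameter. For every $x_0$ it satisfies
$$\|e_k\|_H\le2\Big(\frac{\rho}{2-\rho}\Big)^{k}\|e_0\|_H\le2\exp(-k/q^2)\,\|e_0\|_H.$$
If $N=0$ and $x_0\in V$, it coincides with CG-AOP.
3. Fix $s>0$ and $0\le s_0\le s$. Suppose that a deterministic method sees $B$ only through products with $P$, and reduces $\|e_0\|_H$ by the factor $\varepsilon$ for all systems, of every size, with these values of $s,s_0$. Then it needs at least $(sq_0+s_0q)\ln(1/\varepsilon)$ such products in the worst case, even if all operations with $A$ are free.

Let $\mathcal C(q,\varepsilon)$ be the least worst-case number of products with $P$ for a given $q$. Taking $\omega=q^2$ in item 1 and $s_0=s$ in item 3, we obtain

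$$2(q^2-1)\ln\frac1\varepsilon\ \le\ \mathcal C(q,\varepsilon)\ \le\ 2\Big\lceil q^2\ln\frac2\varepsilon\Big\rceil.\tag{4}$$

If $q_0$ is also prescribed, the optimal number is of order $q_0q\ln(1/\varepsilon)$, uniformly for $s\ge1$ and $\varepsilon\le1/2$. The three items are proved in sections 3, 5 and 6.

## 2. Alternating oblique projections without symmetry

Introduce the skew-symmetric matrix

$$W=PA^{\mathrm T}R-RAP.$$

Since $Rx=0$ and $PAx=Pf$, we have

$$(A+W)x=Pf.\tag{5}$$

The symmetric part of $A+W$ is $H$, so (5) determines $x$. Its residual satisfies

$$A^{-1}\big(Pf-(A+W)y\big)=(\widetilde QPy-y)-A^{-1}PA^{\mathrm T}Ry.$$

This is the AOP direction of [8] with one correction term. For $N=0$, equation (5) is a form of the Kerzman–Stein formula [11], which recovers an orthogonal projection from an oblique one.

Let $\Pi$ be the $H$-orthogonal projection onto $K$, and let $\delta(y)=\|y-\Pi y\|_H$. When complex vectors occur, the subspaces are complexified and $\langle y,z\rangle=\bar z^{\mathrm T}y$.

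**Lemma 2.1.** Under H1 and H2:

1. For real or complex $u\in K$ and $v\in K^\perp$,
$$\max\{|\langle Au,v\rangle|,|\langle A^{\mathrm T}u,v\rangle|\}\le s\|u\|_H\,\delta(v),\qquad|\langle Hu,v\rangle|\le s_0\|u\|_H\,\delta(v).$$
2. We have $s_0\le s$, $q_0=\|R\|_H$, and $\|Py\|_H\le\|\Pi y\|_H+s_0\delta(y)$ for all $y$. If $N=0$, then $q=\|Q\|_A$.
3. The symmetric part $H'$ of $A^{-1}$ is positive definite, and $\|y\|_{H'}=\|A^{-1}y\|_H$. The pair $(A^{-1},R)$ has the same value of $s$ as $(A,P)$.

*Proof.* Put $C=AP-PA$. Then $s$ is the least constant for which $|\langle Cy,z\rangle|\le s\|y\|_H\|z\|_H$ for all $y,z$.

1\. We have $Cu=RAu$, $C^{\mathrm T}u=-RA^{\mathrm T}u$ and $R(v-\Pi v)=v$. Hence

$$\langle Au,v\rangle=\langle Cu,v-\Pi v\rangle,\qquad\langle A^{\mathrm T}u,v\rangle=-\langle C^{\mathrm T}u,v-\Pi v\rangle.$$

This gives the first estimate. The second is the first applied to $H$.

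2\. The skew-symmetric part of $C$ is $HP-PH$, so $s_0\le s$. The $H$-adjoint of $P$ is $H^{-1}PH$. In an $H$-orthonormal basis that begins with a basis of $K$, we therefore have

$$P=\begin{pmatrix}I&X\\0&0\end{pmatrix},\qquad H^{-1}(HP-PH)=\begin{pmatrix}0&X\\-X^{\mathrm T}&0\end{pmatrix}$$

for some $X$. Thus $s_0=\|X\|_2$, and the claims on $R$ and $Py$ follow. If $N=0$, then $Q$ is the $A$-adjoint of $R$.

3\. For real $y$ we have $\langle A^{-1}y,y\rangle=\|A^{-1}y\|_H^2=\|A^{-\mathrm T}y\|_H^2$. Moreover $A^{-1}R-RA^{-1}=A^{-1}CA^{-1}$, and

$$\langle A^{-1}CA^{-1}y,z\rangle=\langle CA^{-1}y,A^{-\mathrm T}z\rangle.$$

The two least constants are therefore equal. □

## 3. Analysis of the method

**M1.** Choose $\omega\ge1$ and put $\theta=\sqrt{(\omega-1)/(\omega+1)}$.

**Initialization:** $y_{-1}=y_0=x_0\in\mathbb R^n$.

**Iterations:** for $k=0,1,\dots$ **do**

- $u_k=Py_k$
- $z_k=Au_k+P\big(f-Au_k-A^{\mathrm T}(y_k-u_k)\big)$
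- $x_{k+1}=(\omega H+N)^{-1}\big(z_k+(\omega-1)Hy_{k-1}\big)$
- $y_{k+1}=x_{k+1}+\theta^2(x_{k+1}-y_{k-1})$

**end**

Here $z_k=Pf-Wy_k$. If $A$ is block diagonal, as in domain decomposition, then so is $\omega H+N$.

Short recurrences for a positive definite plus skew-symmetric matrix are classical [17]. In M1 the part $N$ is treated implicitly and $W$ explicitly, as in the Crank–Nicolson–leapfrog scheme. The energy in lemma 3.2 is borrowed from that scheme (cf. [12]). What is specific to (1) is that $W$ can be bounded without reference to the size of $N$.

### 3.1. Properties

**Lemma 3.1.** Under H1 and H2,

$$\sqrt{1+\|H^{-1}W\|_H^2}\le q\min\{q,2q_0\}.$$

*Proof.* Put $\mu=\min\{s^2,2s_0s\}$. We first show that $\|H^{-1}W\|_H\le\tau$ for every $\tau\ge0$ with

$$\tau^2\ge\mu\tau+s^2.\tag{6}$$

The matrix $H^{-1}W$ is $H$-skew-adjoint. It is therefore enough to prove $|\langle Wy,y\rangle|\le\tau\|y\|_H^2$ for complex $y$.

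Write $y=\alpha u+\beta v$, with $u\in K$, $v\in K^\perp$ and $\|u\|_H=\|v\|_H=1$. Choose the phases so that $h=\langle Hu,v\rangle\in[0,1)$. Put $a=\langle Au,v\rangle$, so that $\langle A^{\mathrm T}u,v\rangle=2h-a$. Since $\delta(v)^2\le\|v-hu\|_H^2=1-h^2$, lemma 2.1, item 1, gives

$$|a|^2\le s^2(1-h^2),\qquad|2h-a|^2\le s^2(1-h^2),\qquad h^2\le s_0^2(1-h^2).$$

Averaging the first two inequalities yields

$$2h|\operatorname{Im}a|\le h^2+|a-h|^2\le s^2(1-h^2).$$

The first and third yield $2h|\operatorname{Im}a|\le2s_0s(1-h^2)$. By (6),

$$|\tau h\pm ia|^2\le\tau^2h^2+(\mu\tau+s^2)(1-h^2)\le\tau^2.$$

Now $\langle Wy,y\rangle=-2i\operatorname{Im}(\alpha\bar\beta a)$, and

$$\tau\|y\|_H^2\mp2\operatorname{Im}(\alpha\bar\beta a)=\tau(|\alpha|^2+|\beta|^2)+2\operatorname{Re}\big(\alpha\bar\beta(\tau h\pm ia)\big)\ge0.$$

This proves the claim.

The number $\tau=\sqrt{q^4-1}$ satisfies (6), because $\tau\le q^2$ and $\tau^2=s^2q^2+s^2$. This gives the bound $q^2$. The number $\tau=s(s_0+q_0)$ also satisfies (6), because $\tau^2=2s_0s\tau+s^2$. For it, $1+\tau^2\le1+4q_0^2s^2\le4q_0^2q^2$. □

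**Lemma 3.2.** Under H1 and H2, if $\omega^2\ge1+\|H^{-1}W\|_H^2$, then M1 satisfies $\|e_k\|_H\le2\theta^k\|e_0\|_H$ for all $k\ge0$.

*Proof.* If $\omega=1$, then $W=0$ and $x_k=x$ for $k\ge1$, by (5). Let $\omega>1$, and put

$$\tau=\sqrt{\omega^2-1}=(\omega+1)\theta=(\omega-1)/\theta,\qquad G=\tau^{-1}H^{-1}W.$$

The matrix $G$ is $H$-skew-adjoint and $\|G\|_H\le1$. Define $v_k$ by $x-y_k=\theta^kv_k$. The last line of M1 gives

$$e_{k+1}=\frac{\theta^{k+1}}{1+\theta^2}(v_{k+1}+v_{k-1})=\frac{\tau\theta^k}{2\omega}(v_{k+1}+v_{k-1}).\tag{7}$$

The third line, together with (5), gives

$$(\omega H+N)e_{k+1}=\tau\theta^kH(v_{k-1}-Gv_k).$$

Eliminating $e_{k+1}$, we get

$$H(v_{k+1}-v_{k-1}+2Gv_k)+\omega^{-1}N(v_{k+1}+v_{k-1})=0.$$

Take the scalar product with $v_{k+1}+v_{k-1}$. The term in $N$ vanishes, and we find that

$$E_k=\|v_k\|_H^2+\|v_{k-1}\|_H^2+2\langle Gv_{k-1},v_k\rangle_H$$

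does not depend on $k$. As $v_0=e_0$ and $v_{-1}=\theta e_0$, its value is $(1+\theta^2)\|e_0\|_H^2$. Since $G$ is skew-adjoint and $\|G\|_H\le1$,

$$\|v_{k+1}+Gv_k\|_H^2\le E_{k+1},\qquad\|v_{k-1}-Gv_k\|_H^2\le E_k.$$

Hence $\|v_{k+1}+v_{k-1}\|_H\le2\sqrt{1+\theta^2}\,\|e_0\|_H$, and (7) completes the proof. □

Lemmas 3.1 and 3.2, with $\theta\le\exp(-1/\omega)$, prove theorem 1.2, item 1. The choice $\omega=q^2$ gives $\theta=s/\sqrt{s^2+2}$, which is smaller than $\rho$ whenever $s>0$.

### 3.2. A one-step variant

If the error must decrease at every step, estimate (2) can be kept in its original form.

**Proposition 3.3.** Under H1 and H2, the iteration

$$x_{k+1}=x_k+(A+s^2H)^{-1}(Pf-PAPx_k-RARx_k)$$

satisfies $\|e_{k+1}\|_H\le\sqrt{1-1/q^2}\,\|e_k\|_H$.

*Proof.* Let $J=P-R$ and $z=H^{-1}(AP-PA)Je_k$. Since $(AP-PA)J=A-PAP-RAR$, we have

$$(A+s^2H)e_{k+1}=H(s^2e_k+z).\tag{8}$$

By the parallelogram law,

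$$2\langle z,e_k\rangle_H=2\big(\|e_k\|_H^2-\|Pe_k\|_H^2-\|Re_k\|_H^2\big)=\|e_k\|_H^2-\|Je_k\|_H^2.$$

Also $\|z\|_H\le s\|Je_k\|_H$. The terms in $Je_k$ cancel, and

$$\|s^2e_k+z\|_H^2\le(s^4+s^2)\|e_k\|_H^2=s^2q^2\|e_k\|_H^2.$$

The scalar product of (8) with $e_{k+1}$ now gives $q^2\|e_{k+1}\|_H\le sq\|e_k\|_H$. □

## 4. Relationship with Uzawa's method

Let $B^+=B^{\mathrm T}(BB^{\mathrm T})^{-1}$. The original AOP iteration is Uzawa's method for the preconditioned Schur complement

$$T=(B^+)^{\mathrm T}AB^+\,BA^{-1}B^{\mathrm T}$$

(cf. [8, section 4]). With any step sizes, its iterates have the form

$$\lambda-\lambda_k=p(T)(\lambda-\lambda_0),\qquad x_k=A^{-1}(f-B^{\mathrm T}\lambda_k),\tag{9}$$

where $p$ is a real polynomial of degree at most $k$ and $p(0)=1$. The same holds for GMRES applied to the Schur complement system with the BFBt preconditioner. We show that no method of this form can satisfy the bounds of theorem 1.2. The cause is that eigenvalues of $T$ can almost surround the origin, a known obstacle for transpose-free methods (cf. [2]).

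**Proposition 4.1.** For every $s>0$ and $k\ge1$ there is a system satisfying H1 and H2, with this value of $s$, such that for $\lambda_0=0$ we have $e_0\neq0$ and every iterate (9) satisfies

$$\|e_k\|_H\ge\Big(1-\frac{4k}{\sinh(\pi^2s/4)}\Big)\|e_0\|_H.$$

*Proof.* Put

$$a=\ln\frac{q+1}{q-1}=2\operatorname{arsinh}\frac1s\le\frac2s,\qquad\Gamma=\{z\in\mathbb C:|z+1|=e^a|z-1|\}.$$

*Step 1: the systems.* Each $z\in\Gamma$ has positive real part, so $z=\cosh w$ with $w=\xi+i\eta$ and $|\eta|<\pi/2$. From $|z\pm1|=\cosh\xi\pm\cos\eta$ we obtain $\cosh\xi=q\cos\eta$. Hence $|\sinh w|=s\cos\eta$.

Take $A=\operatorname{diag}(e^w,e^{-w})$ and $B=(1,\,-1)$, representing each complex number by a real $2\times2$ matrix. Then

$$H=\cos\eta\,\operatorname{diag}(e^\xi,e^{-\xi}),\qquad AP-PA=\sinh w\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad T=z^2.$$

This system has the prescribed value of $s$. So does any finite direct sum of such systems, built from points $z_j\in\Gamma$. Given weights $c_j>0$ of sum 1, we can take $f=B^{\mathrm T}\lambda$ and scale the blocks of $\lambda$ so that, for every $p$,

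$$\|e_k\|_H^2=\sum_jc_j|p(z_j^2)|^2\,\|e_0\|_H^2.\tag{10}$$

*Step 2: the points and weights.* Let $p_*$ minimize $\max_{z\in\Gamma}|p(z^2)|$ over complex polynomials of degree at most $k$ with $p(0)=1$. Call the minimum $m_*$. The characterization of best uniform approximation [15] provides finitely many $z_j\in\Gamma$ with $|p_*(z_j^2)|=m_*$, and weights $c_j>0$ of sum 1, such that

$$\sum_jc_j\overline{p_*(z_j^2)}\,(p-p_*)(z_j^2)=0$$

for every admissible $p$. With these choices, the sum in (10) is at least $m_*^2$.

*Step 3: the size of $m_*$.* On the strip $|\operatorname{Re}t|\le a$, define

$$\varphi(t)=p_*\big(\tanh^2(t/2)\big),\qquad\Phi(t)=\prod_{j\in\mathbb Z,\ j\text{ odd}}\Big|\tan\frac{\pi(t-ij\pi)}{4a}\Big|.$$

The product converges locally uniformly. On the boundary of the strip, $\Phi=1$ and $|\varphi|\le m_*$. The poles of $\varphi$ lie among the zeros of $\Phi$ and have order at most $2k$. Thus $|\varphi|\Phi^{2k}$ is locally the modulus of a holomorphic function, and it has period $2\pi i$. Since $\varphi(0)=1$, the maximum principle gives $m_*\ge\Phi(0)^{2k}$.

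Finally, use $\tanh b\ge1-2e^{-2b}$ and the inequality $\prod(1-b_j)\ge1-\sum b_j$ for $b_j\in[0,1]$:

$$m_*\ge1-4k\sum_{j\in\mathbb Z,\ j\text{ odd}}e^{-|j|\pi^2/(2a)}=1-\frac{4k}{\sinh(\pi^2/(2a))}.$$

The result follows from $a\le2/s$. □

**Comments.** For $s=10$, halving the error can take more than $3\cdot10^9$ steps of type (9) in sufficiently large dimension. Methods M1 (with $\omega=q^2$) and M2 need at most 141 steps in any dimension.

## 5. Acceleration by the conjugate gradient method

The displacements from $x_k$ to its projections onto $K$ and $V$ are computable:

$$Px_k-x_k=Re_k,\qquad\widetilde Qx_k-x_k=(I-Q)e_k.$$

With $X^*=H^{-1}X^{\mathrm T}H$, consider the $H$-self-adjoint matrix

$$M=R^*R+(I-Q)^*(I-Q).$$

Conjugate gradients were applied to sums of orthogonal projections in [10]. Here both projections are oblique, and we must bound the spectrum of $M$.

### 5.1. The spectrum

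**Lemma 5.1.** Under H1 and H2, let $K'=A^{-1}K^\perp$ be the range of $Q$. Then:

1. $|\langle u,y\rangle_H|\le\rho\|u\|_H\|y\|_H$ for all $u\in K$ and $y\in K'$.
2. The eigenvalues of $M$ are at least $1-\rho$.
3. The eigenvalues of $M$ are at most $1/(1-\rho)$.

*Proof.* 1. Let $y\in K'$ and $v=Ry$, so that $\delta(v)=\delta(y)$. Define $a,b\in K$ by

$$\langle a,u\rangle_H=\langle Av,u\rangle,\qquad\langle b,u\rangle_H=\langle Au,v\rangle\qquad(u\in K).$$

Then $\Pi v=(a+b)/2$. By lemma 2.1, item 1, both $\|a\|_H$ and $\|b\|_H$ are at most $s\delta(y)$. Since $Ay\perp K$,

$$0=\langle Ay,Py\rangle=\|Py\|_H^2+\langle a,Py\rangle_H,$$

which says that $\|Py+a/2\|_H=\|a\|_H/2$. Therefore

$$\|\Pi y\|_H=\|(Py+a/2)+b/2\|_H\le s\delta(y).$$

This is equivalent to $\|\Pi y\|_H\le\rho\|y\|_H$.

2\. Let $y\in\mathbb R^n$, and let $u,u'$ be its $H$-orthogonal projections onto $K,K'$. Put $t=\|u\|_H^2+\|u'\|_H^2$. By item 1,

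$$t=\langle y,u+u'\rangle_H\le\|y\|_H\sqrt{(1+\rho)t},$$

so $t\le(1+\rho)\|y\|_H^2$. As $Py\in K$ and $Qy\in K'$,

$$\langle My,y\rangle_H\ge\|y-u\|_H^2+\|y-u'\|_H^2=2\|y\|_H^2-t\ge(1-\rho)\|y\|_H^2.$$

3\. By lemma 2.1, items 1 and 2,

$$|\langle APy,Ry\rangle|\le s\big(\|\Pi y\|_H+s\delta(y)\big)\delta(y)\le\tfrac12s(s+q)\|y\|_H^2.$$

The last step holds because the maximum of $\alpha\beta+s\beta^2$ on $\alpha^2+\beta^2=1$ is $(s+q)/2$. Hence

$$\|Ry\|_H^2=\langle Ay,Ry\rangle-\langle APy,Ry\rangle\le\langle Ay,Ry\rangle+\tfrac12s(s+q)\|y\|_H^2.\tag{11}$$

Apply (11) to the pair $(A^{-1},R)$ and the vector $Ay$. By lemma 2.1, item 3, it reads

$$\|A^{-1}PAy\|_H^2\le\langle Ay,Py\rangle+\tfrac12s(s+q)\|y\|_H^2.\tag{12}$$

Now $A^{-1}PA=I-Q$, and $\langle Ay,Ry\rangle+\langle Ay,Py\rangle=\|y\|_H^2$. Adding (11) and (12) gives

$$\langle My,y\rangle_H\le\big(1+s(s+q)\big)\|y\|_H^2=\frac{\|y\|_H^2}{1-\rho}.\qquad\square$$

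### 5.2. The algorithm

**M2. Initialization:** $x_0\in\mathbb R^n$, $d_{-1}=0$, $\nu_{-1}=1$.

**Iterations:** for $k=0,1,\dots$ **do**

- $a_k=Px_k-x_k$ and $b_k=A^{-1}P(f-Ax_k)$
- $\nu_k=\|a_k\|_H^2+\|b_k\|_H^2$; stop if $\nu_k=0$
- $d_k=H^{-1}\big(RHa_k+A^{\mathrm T}PA^{-\mathrm T}Hb_k\big)+(\nu_k/\nu_{k-1})\,d_{k-1}$
- $x_{k+1}=x_k+(\nu_k/\|d_k\|_H^2)\,d_k$

**end**

A step uses one solve with each of $A$, $A^{\mathrm T}$ and $H$. It also uses two successive rounds of two independent products with $P$.

*Proof of theorem 1.2, item 2.* Let $Fy=(Ry,(I-Q)y)$, with the $H$-scalar product on each component. Then $F^*F=M$, and $F$ is injective by lemma 5.1.

M2 is Craig's method [4] for $F$. That is, $x_k=x_0+F^*z_k$, where $z_k$ are the conjugate gradient iterates, started at 0, for $FF^*z=Fe_0$ on the range of $F$. On that space $FF^*$ is positive definite and has the same eigenvalues as $M$. Since $F^*z=e_0$, the energy norm of $z-z_k$ is $\|e_k\|_H$.

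For condition number $\kappa$, conjugate gradients reduce this norm by at least the factor $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^k$ [16]. Lemma 5.1 gives $\sqrt\kappa\le1/(1-\rho)$, which proves the first bound. The second follows from

$$\frac{\rho}{2-\rho}\le\exp(-2(1-\rho)),\qquad2(1-\rho)\ge1-\rho^2=q^{-2}.$$

If $N=0$ and $x_0\in V$, induction shows that $x_k\in V$ and $b_k=0$. Then $\nu_k=\langle x_k,RARx_k\rangle$ and $d_k=-A^{-1}RARx_k+(\nu_k/\nu_{k-1})d_{k-1}$. This is the algorithm of [8, section 5.1]. □

**Remark.** In that symmetric case M2 therefore keeps the known factor $(q-1)/(q+1)$, which we do not improve. The next section shows that this factor cannot be kept for all nonsymmetric matrices.

## 6. Worst-case systems and examples

### 6.1. A lower bound for all deterministic methods

We consider deterministic methods that know $A,f,x_0,s,s_0$. In each of $k$ rounds, such a method chooses at most $b$ vectors and receives their images under $P$. It then returns a vector $\hat x$. All its choices may depend in any way on earlier answers. We use the resisting oracle technique (cf. [14]).

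**Theorem 6.1.** Let $s>0$, $0\le s_0\le s$, $k\ge0$, $b\ge1$ and $0<c<1$. Put $r=(s+s_0)/(q+q_0)$. There are $A,f,x_0$ such that, for every method as above, some $B$ gives a system satisfying H1 and H2, with parameters $s,s_0$, for which

$$\|x-\hat x\|_H\ge c\,r^k\|x-x_0\|_H>0.$$

*Proof.* *Step 1: the systems.* Let $L\ge2k+2$ be a multiple of 4, let $m=L+2bk+2$, and fix a unit vector $g_0\in\mathbb R^m$. Set

$$A=\begin{pmatrix}q_0I&-(s+s_0)I\\(s-s_0)I&q_0I\end{pmatrix},\qquad f=\begin{pmatrix}(q+q_0)g_0\\(s-s_0)g_0\end{pmatrix},\qquad x_0=\begin{pmatrix}g_0\\0\end{pmatrix}.$$

Let $B=(S,\,-I)$, where $S$ is an orthogonal matrix with $1$ and $i$ among its eigenvalues. Then $K=\{(u,Su):u\in\mathbb R^m\}$, and

$$P=\frac12\begin{pmatrix}I&S^{\mathrm T}\\S&I\end{pmatrix},\qquad H=H_0\otimes I,\qquad H_0=\begin{pmatrix}q_0&-s_0\\-s_0&q_0\end{pmatrix}.$$

With $\Sigma=\operatorname{diag}(1,-1)$, multiplication gives

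$$AP-PA=-\tfrac12\Sigma\otimes\big((s+s_0)S+(s-s_0)S^{\mathrm T}\big),\qquad HP-PH=-\tfrac{s_0}2\Sigma\otimes(S-S^{\mathrm T}).$$

Since $\Sigma H_0\Sigma=H_0^{-1}$, we have $H_0^{-1/2}\Sigma H_0^{-1/2}=\Sigma$. The two commutator norms are thus the maxima of $|s\cos\phi+is_0\sin\phi|$ and $|s_0\sin\phi|$ over the eigenvalues $e^{i\phi}$ of $S$. They equal $s$ and $s_0$.

The solution $x=(u,Su)$ is determined by $(I,\,S^{\mathrm T})(Ax-f)=0$, that is,

$$\big(2q_0I-(s+s_0)S+(s-s_0)S^{\mathrm T}\big)u=Yg_0,\qquad Y=(q+q_0)I+(s-s_0)S^{\mathrm T}.$$

Because $r(s-s_0)=q-q_0$, the matrix on the left is $Y(I-rS)$. Also $0<r<1$. Hence

$$u=(I-rS)^{-1}g_0,\qquad x-x_0=(rSu,\,Su).\tag{13}$$

*Step 2: the choice of $S$.* After $j$ rounds we keep orthonormal vectors $g_{-j},\dots,g_j$ and a subspace $Z$ orthogonal to them. Initially $Z=\{0\}$. The answers given so far are to be correct for every orthogonal $S$ such that

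$$Sg_l=g_{l+1}\quad(-j\le l<j),\qquad S=I\ \text{ on }Z.\tag{14}$$

In the next round, split each query into its two halves in $\mathbb R^m$. Add to $Z$ the components of these halves orthogonal to $g_{-j},\dots,g_j$. Then choose orthonormal $g_{-j-1},g_{j+1}$ orthogonal to $Z$ and to the earlier $g_l$. Condition (14), with $j+1$ in place of $j$, determines $S$ and $S^{\mathrm T}$ on all the halves. It therefore determines the answers.

After round $k$, enlarge $Z$ in the same way using the halves of $\hat x$. Since $\dim Z\le2bk+2$, we can complete the $g_l$ to an orthonormal family orthogonal to $Z$ and indexed modulo $L$. Let $S$ shift this family cyclically and act as the identity on its orthogonal complement. This $S$ agrees with all the answers. It has the eigenvalues $1$ and $i$, since 4 divides $L$.

*Step 3: the error.* Let $D$ project both halves orthogonally onto the span of $g_{k+1},\dots,g_{L-k-1}$. It commutes with $H$, and $D\hat x=Dx_0=0$. Hence $\|x-\hat x\|_H\ge\|D(x-x_0)\|_H$. From (13) and

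$$Su=(1-r^L)^{-1}\sum_{j=1}^Lr^{j-1}g_j$$

we obtain

$$\frac{\|x-\hat x\|_H^2}{\|x-x_0\|_H^2}\ge\frac{r^{2k}-r^{2(L-k-1)}}{1-r^{2L}}.$$

The right side is at least $c^2r^{2k}$ if $L$ is chosen large enough at the outset. □

*Proof of theorem 1.2, item 3.* If $k$ products always suffice, theorem 6.1 with $b=1$ and $c\to1$ gives $r^k\le\varepsilon$. Write $s=\sinh\eta$ and $s_0=\sinh\beta$. Then $r=\tanh((\eta+\beta)/2)$, and

$$\ln\frac1r\le\frac12\Big(\frac1r-r\Big)=\frac1{\sinh(\eta+\beta)}=\frac1{sq_0+s_0q}.\qquad\square$$

**Comments.** For $s_0=s$ we have $r=\sqrt{1-1/q^2}$. The upper estimate (2) of the symmetric theory thus reappears as a lower bound per round. The best factor attainable per two rounds lies between $\rho^2$ and the factor $\rho/(2-\rho)$ of M2. These differ by $\rho(1-\rho)^2/(2-\rho)\le q^{-4}$.

### 6.2. Two families with a large skew-symmetric part

In both families below, $\|H^{-1}N\|_H$ is unbounded while $s$ stays bounded. We count iterations, not the cost of the solve with $\omega H+N$.

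*Time-periodic domain decomposition.* Let

$$A=\operatorname{diag}(A_1,\dots,A_\ell)+D_t\otimes I,\qquad B=I\otimes B_0.$$

Here $A_j$ is the symmetric positive definite matrix of the subdomain problems at time level $j$. The mass matrix is the identity, $B_0$ expresses the interface conditions, and $D_t$ is any skew-symmetric discrete time derivative.

The matrix $N=D_t\otimes I$ commutes with $P$. Hence $q$ is the largest of the numbers $\|Q\|_{A_j}$ of the stationary problems. Moreover $W=PH-HP$, so lemma 3.2 allows $\omega=q$. Two steps of M1 then have the factor $(q-1)/(q+1)$, whatever the time step.

*The periodic Oseen problem.* Let $A$ be the Fourier–Galerkin matrix of $\alpha-\nu\Delta+w\cdot\nabla$ on a torus, in a real $L^2$-orthonormal basis of vector fields. Assume that $\alpha>0$, $\nu\ge0$, and that $w$ is a divergence-free $C^1$ field. Let $K$ consist of the divergence-free fields, so that $K^\perp$ consists of gradients.

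Here $H=\alpha-\nu\Delta$ commutes with $P$, so $q_0=1$. For $u\in K$, two integrations by parts give

$$\int(w\cdot\nabla u)\cdot\nabla\psi=-\int\sum_{i,j}w_iu_j\,\partial_i\partial_j\psi=\int(u\cdot\nabla w)\cdot\nabla\psi.$$

Thus $\|RNP\|_2\le\|\nabla w\|_\infty$, the supremum of the spectral norm of $\nabla w$. The matrix $AP-PA=RNP+(RNP)^{\mathrm T}$ has the same norm as $RNP$, so $s\le\|\nabla w\|_\infty/\alpha$. Theorem 1.2 therefore applies with

$$\omega=2\sqrt{1+\|\nabla w\|_\infty^2/\alpha^2}.$$

The resulting bound is independent of the viscosity, the resolution and the mean of $w$.

## 7. Conclusions

Symmetry can be removed from the convergence theorem for AOP once $\|Q\|_A$ is expressed through the commutator (3) and the iteration is modified. No bound on the skew-symmetric part is needed. The worst-case number of projections then grows like $q^2$, and (4) gives its leading constant as $q\to\infty$ and $\varepsilon\to0$. When $N$ is small relative to $H$, estimates that use its size may still be better for a particular system.

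The following questions remain open:

- the exact optimal factor per two rounds, between $\rho^2$ and $\rho/(2-\rho)$;
- the effect of inexact solves and rounding errors, and the performance of M1 and M2 in computations;
- the extension of theorem 6.1 to randomized methods.
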